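\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{openproblem}[proposition]{Open Problem}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hPr}{\widehat{\Pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\pstart}{start}
\DeclareMathOperator{\pend}{end}

\title{Learning Hidden Markov Models from Repeated Continuations}
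\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much interaction, and how exact a model, are needed to learn Hidden Markov Models (HMMs) efficiently. Kakade, Krishnamurthy, Mahajan and Zhang learned low rank distributions from conditional samples under a spectral condition, which Liu and Moitra later removed. Both theorems assume that the target has exactly low rank, and both algorithms query histories that they splice together from earlier answers. We remove these two requirements.

Let $\eta$ be the total variation distance from the target to the distributions of rank $r$. Up to factors polynomial in $r$, the sequence length, the alphabet size and $\log(1/\eps)$, we give polynomial time algorithms with the following guarantees.
\begin{enumerate}
\item In a passive setting, each example consists of \emph{two} independent continuations of one random prefix. Then $\eps^{-4}$ examples give error $\eps$, even if $\eta$ and the fraction of contaminated examples are as large as $\eps^2$.
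\item With a conditional sampling oracle, $\eps^{-2}$ queries made in two rounds give error $\eps+\eta$, for every target.
\end{enumerate}
The exponents in the second result are optimal. In the first, the number of continuations and the exponents for sample size and contamination are optimal if learning parity with noise is hard.
\end{abstract}

\section{Introduction}

Hidden Markov Models are a basic example of a class that is statistically easy and computationally hard to learn. Polynomially many independent sequences determine an HMM up to small total variation (TV) distance. However, an efficient learner would solve parity with noise \cite{MR05}, which is a standard hard problem in cryptography \cite{BFKL93}. Algorithms for independent samples therefore make nondegeneracy assumptions \cite{MR05,HKZ12}.

Kakade, Krishnamurthy, Mahajan and Zhang \cite{KKMZ23} proposed to change the access model: the learner names a history and receives a random continuation of it. Their main theorem learns HMMs, and all low rank distributions, in time polynomial in the natural parameters and in the inverse of a spectral quantity called fidelity. Liu and Moitra \cite{LM25} eliminated the dependence on fidelity. To our knowledge theirs is the strongest result for this problem.

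Two questions remain. The first is whether the learner has to choose its histories. Both algorithms estimate the probability that a future sampled after one history follows a different history. To do so they query spliced strings, which the target may essentially never produce. It would be much easier to collect data by taking a naturally occurring prefix and recording more than one way in which it continues. In Boolean function learning, passive correlated examples are known to replace queries in some cases \cite{BMOS05}.

The second question is what happens when the target is only close to a low rank distribution. This is related to the first, because closeness in TV distance says nothing about the conditional distribution after an unlikely history. The proof in \cite{LM25} handles a perturbation that is small after \emph{every} history, which is a stronger requirement. Golowich, Liu and Shetty \cite{GLS25} do allow an average-case approximation, but for a different class (low rank matrices of logits) and a different oracle (logit queries).

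\paragraph{Contributions.}
We answer both questions with one algorithm. Two continuations per random prefix suffice to learn every low rank distribution in polynomial time. With more continuations per prefix, the algorithm learns an arbitrary target with error linear in its distance from low rank, and with the optimal exponent of the accuracy in its query complexity. The main new tool is a computable weight on strings that is submultiplicative under concatenation. If the total weight is small, a least squares estimate is accurate. If it is large, the weight itself tells us which new statistic of the future to measure.

\subsection{Preliminaries}

\paragraph{Notation.}
The target $\Pr[\cdot]$ is a distribution on $\obs^T$, where the alphabet $\obs$ has size $O\ge2$. The histories and futures at time $t$ are $H_t=\obs^t$ and $F_t=\obs^{T-t}$. Juxtaposition denotes concatenation. A random history $h\in H_t$ is always drawn from the marginal of the target, and $\|\phi\|_{L^q}$ is the $L^q$ norm of a function of $h$ under this marginal. We write $\|v\|$ for the Euclidean norm, $\|v\|_W=(v^\top Wv)^{1/2}$, and $\lesssim$ for an inequality up to an absolute constant.

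\subsubsection{Hidden Markov Models and approximately low rank distributions}

Following \cite{KKMZ23}, a distribution has rank $r$ if at each time the conditional distributions of the future span a space of dimension at most $r$. An HMM with $S$ hidden states has rank at most $S$, since the future depends on the history only through the hidden state. We measure the failure of low rank separately at each time.

\begin{definition}[Rank defect]
For $r\ge1$, the rank defect of the target is
\[
\eta_r=\max_{0\le t\le T}\ \min_{\rank B\le r}\ \sum_{h\in H_t}\sum_{f\in F_t}\big|\Pr[hf]-B[f,h]\big|,
\]
where $B$ ranges over real matrices indexed by $F_t\times H_t$.
\end{definition}

A distribution of rank $r$ has $\eta_r=0$, and any distribution within TV distance $\eta$ of it has $\eta_r\le2\eta$. The matrices $B$ need not be nonnegative, nor consistent across different times.

\subsubsection{Learning models}

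\begin{definition}[Forks]
A \emph{fork} at time $t\in\{0,\dots,T-1\}$ is a triple $(h,f,f')$, where $h\in H_t$ is a random history and $f,f'$ are independent draws from $\Pr[\cdot|h]$. A source of forks is \emph{$\alpha$-contaminated} if its outputs are independent and the law of each is within TV distance $\alpha$ of the correct law.
\end{definition}

\begin{definition}[Conditional sampling oracle \cite{KKMZ23}]
On input $h\in H_t$, the oracle returns a fresh draw from $\Pr[\cdot|h]$.
\end{definition}

Two oracle calls produce a fork, so forks are the weaker form of access. A fork with one continuation deleted is an ordinary sample.

The learner must output an \emph{efficiently represented} distribution $\hPr$ on $\obs^T$. This means that its next-symbol probabilities can be computed in polynomial time without access to the target, so it can be both evaluated and sampled. Running times count operations on real numbers. As with the singular value decompositions in \cite{KKMZ23}, we treat the eigendecomposition of an explicit symmetric matrix as a polynomial time operation.

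\subsection{Our results}

In the next two theorems $0<\eps,\delta<1$, and $\Lambda$ denotes a fixed polynomial in $r$, $T$, $O$ and $\log(2/\eps)$. Both algorithms are given $r,\eps,\delta$ and run in time $\poly(r,T,O,1/\eps,\log(1/\delta))$.

\begin{theorem}[Learning with forks]\label{thm:fork}
Suppose that $\eta_r\le\eps^2/\Lambda$ and that the forks are $\alpha$-contaminated with $\alpha\le\eps^2/\Lambda$. Algorithm~\ref{alg:main} uses at most $\Lambda\eps^{-4}\log(2/\delta)$ forks, equally many at each time. With probability at least $1-\delta$ it returns an efficiently represented distribution with $\TV(\Pr,\hPr)\le\eps$.
\end{theorem}

The case $\eta_r=\alpha=0$ gives the polynomial time learnability proved in \cite{KKMZ23,LM25}, but from data that the learner has no part in choosing. The algorithm does not even read the prefixes $h$. When the oracle is available we obtain better rates.

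\begin{theorem}[Agnostic learning with conditional samples]\label{thm:cond}
Let $\Pr[\cdot]$ be any distribution on $\obs^T$. There is an algorithm that makes at most $\Lambda\eps^{-2}\log(2/\delta)$ conditional sampling queries and, with probability at least $1-\delta$, returns an efficiently represented distribution with
\[
\TV(\Pr,\hPr)\le\eps+\Lambda\,\eta_r .
\]
The algorithm does not need to know $\eta_r$. It makes its queries in two rounds: first at the empty history, and then at prefixes of the sequences returned in the first round.
\end{theorem}

For comparison, \cite[Theorem 1.3]{LM25} assumes $\eta_r=0$ and bounds the number of queries by an unspecified polynomial in $1/\eps$. The bound in \cite{KKMZ23} also assumes $\eta_r=0$, and grows as $\eps^{-6}$ times a power of the inverse fidelity. Our exponents cannot be improved, in the following sense.

\begin{theorem}[Lower bounds]\label{thm:lower}
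Let $\obs=\{\pm1\}$.
\begin{enumerate}
\item[(a)] Learning rank one distributions to error $\eps$ requires $\Omega(\eps^{-2})$ conditional sampling queries. For every $0<\beta\le1$, each algorithm making at most $2^{T-2}$ queries has expected error at least $\beta/4$ on some target with $\eta_1\le\beta$.
\item[(b)] Assume that parity with noise rate $1/4$ cannot be learned in polynomial time. Fix any integer $c\ge1$ and let $\eps=T^{-c}$. No polynomial time algorithm learns every rank two distribution to error $\eps$, with probability $2/3$, from at most $(16\eps)^{-4}/9$ forks. None does so from $128\eps^2$-contaminated forks, however many it uses.
\end{enumerate}
\end{theorem}

The polynomial $\Lambda$ has high degree, and we claim no improvement in the dependence on $r$, $T$ and $O$. In particular the following remains open.

\begin{openproblem}\label{open}
Can an efficient algorithm with conditional samples achieve error $\eps+c\,\eta$, for an absolute constant $c$, whenever the target is within TV distance $\eta$ of a distribution of rank $r$?
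\end{openproblem}

\paragraph{Paper organization.}
Section~\ref{sec:tech} describes the ideas. Section~\ref{sec:fork} presents the algorithm and proves Theorem~\ref{thm:fork}. Section~\ref{sec:cond} replaces one subroutine to prove Theorem~\ref{thm:cond}, and Section~\ref{sec:disc} discusses limitations. The appendices contain two routine proofs, the proof of Theorem~\ref{thm:lower}, and the standard facts that we cite.

\section{Technical overview}\label{sec:tech}

\subsection{Background: Tests and error amplification}

A history can be summarized by the conditional expectations of a few bounded functions of the future, which we call \emph{tests}. This is the viewpoint of observable operator models and predictive state representations \cite{Jae00,LSS01}. With enough tests, the summary of a low rank distribution evolves by linear maps. These maps can be estimated only in directions that histories visit appreciably, and a product of $T$ estimated maps can amplify errors exponentially.

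In \cite{KKMZ23} the fidelity assumption rules out poorly visited directions. In \cite{LM25} each linear step is followed by a projection in relative entropy, and the data for that projection come from spliced queries. We cannot make such queries. We also have no way to estimate the probability of a given long string, so we cannot find counterexamples by comparing a hypothesis with the target.

\subsection{Efficient representation}

At each time we keep a list of tests, and an ellipsoid that describes how their expectations vary over random histories, jointly with those of the next time's tests. A string determines a \emph{path} of moment vectors. Consecutive vectors on the path share a block of coordinates, and the end of the path reveals the probability of the string. We estimate that probability from the path of least energy, where energy is a weighted sum of the squared ellipsoid norms. This is a least squares filter in the style of \cite{Kal60}. Solving an optimization problem at inference time is an idea of \cite{LM25}, and the use of a whole sequence of bounded, mutually consistent vectors is close to the linear program of \cite{GLS25}.

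\subsection{Error propagation}

The choice of weights is what controls the error. We define the weight $U(a)$ of a string recursively, as the largest endpoint of a unit energy path along $a$, where the energy uses the weights of the proper prefixes of $a$. This definition gives
\[
U(ab)\le U(a)U(b).
\]
As a result, an error introduced at time $t$ is amplified by at most the total weight of the strings that can follow time $t$, whatever the history was. If all such totals are polynomially bounded, the errors from different times simply add. Only the \emph{first} moment of the ellipsoid norm of a random history enters this bound. We never discard atypical histories by Markov's inequality, and this is why the final exponents are sharp.

\subsection{Estimating ellipsoids}

For a vector of tests $Z$ and a fork $(h,f,f')$, the matrix $Z(f)Z(f')^\top$ is an unbiased estimate of the second moment of $\EE[Z|h]$. This identity is familiar from the study of mixtures \cite{RSS14}. Resolving directions of length $\gamma$ requires accuracy $\gamma^2$, which leads to the rates in Theorem~\ref{thm:fork}. For Theorem~\ref{thm:cond} we approximate first absolute moments instead. We detect rare large deviations using many histories with few continuations each, and common small deviations using few histories with many continuations each. Every scale costs about $\gamma^{-2}$ queries.

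\subsection{Finding the tests}

Suppose the total weight on some interval is too large. Then there are paths that start small and end large. Each vector on such a path is nearly the moment vector of a signed mixture of true conditional distributions, and the true dynamics cannot make a signed mixture grow. So the growth must enter through mixtures that look small to the current tests but are not small. The coordinates of the extremal path, regarded as functions of the future, are tests that expose these mixtures.

We add one such test and repeat. A pigeonhole argument bounds the number of additions in terms of the rank. The outer loop follows Angluin's $L^*$ algorithm \cite{Ang87} and its descendants in \cite{KKMZ23,GLS25}. The difference is that our candidate tests are computed from the ellipsoids and the existing tests, with no queries.

\section{Learning with forks (Theorem 1)}\label{sec:fork}

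We develop the algorithm for an exponent $q\in\{1,2\}$, with conjugate exponent $q^*\in\{\infty,2\}$. Theorem~\ref{thm:fork} uses $q=2$ and Theorem~\ref{thm:cond} uses $q=1$. Fix a resolution $0<\gamma\le1/2$.

A \emph{test at time $t$} is a function $g:F_t\to[-1,1]$. We write $\bar g(h)=\EE[g(f)|h]$, and $g[u]=\sum_f u(f)g(f)$ for $u\in\R^{F_t}$. The same notation applies to vectors of tests. The data are used only to compute the following objects.

\begin{definition}[Sketch]
For a vector $Z$ of tests at time $t$, define the norm
\[
N_Z(v)=\|\ip{v}{\bar Z}\|_{L^q}+\gamma\|v\|.
\]
A \emph{$\rho$-sketch} of $Z$ is a positive definite matrix $W$ with $\|v\|_W\le N_Z(v)\le\rho\|v\|_W$ for all $v$.
\end{definition}

Let $\rho\ge1$ be the distortion that our sketching routine achieves on vectors of at most $D$ tests. The parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
k=\min\{j\ge1: 2^j>(1+4j/\gamma)^r\},\qquad D=(O+1)k,\\
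C=4\rho D^3,\qquad \kappa=12\,T\rho D^4\gamma .
\end{gathered}
\end{equation}
Note that $k\lesssim r\log(2r/\gamma)$ and $D\ge3k$.

For $0\le t\le T$ we maintain a vector $G_t$ of at most $k$ tests at time $t$, whose first entry is the constant $1$. The vectors $G_0$ and $G_T$ have no other entry. For $t<T$ define the extended vector
\[
Z_t(of)=\Big(G_t(of),\ \big(\mathbf 1\{o=o'\}\,G_{t+1}(f)\big)_{o'\in\obs}\Big),\qquad o\in\obs,\ f\in F_{t+1}.
\]
It has $D_t\le D$ entries. For $y\in\R^{D_t}$, let $\head y$ be the first block and $\tail_o y$ the block indexed by $o$. Given a sketch $W_t$ of $Z_t$, put $|y|_t=\|y\|_{W_t^{-1}}$.

A string \emph{on the window $(s,n]$} is a sequence $a=(a_{s+1},\dots,a_n)$ together with its positions. Its restriction to $(s,t]$ is $a_{\le t}$, and the remainder is $a_{>t}$.

\begin{definition}[Paths and weights]\label{def:weight}
Let $0\le s<n\le T$ and let $a$ be a string on $(s,n]$. A \emph{path along $a$} is a sequence $y=(y_s,\dots,y_{n-1})$ with $y_t\in\R^{D_t}$ and
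\[
\tail_{a_t}y_{t-1}=\head y_t\qquad(s<t<n).
\]
Put $\pstart y=\head y_s$ and $\pend y=\tail_{a_n}y_{n-1}$. Empty strings have weight $U=1$. Recursively, define the \emph{energy} of a path and the \emph{weight} of $a$ by
\[
\En_a(y)=\|\pstart y\|^2+\kappa^2\sum_{t=s}^{n-1}\frac{|y_t|_t^2}{U(a_{\le t})^2},
\qquad
U(a)=\max_{\En_a(y)\le1}\|\pend y\|.
\]
The weight of a set of strings is the sum of their weights. The \emph{mass} $M(s,n)$ is the weight of the set of all strings on $(s,n]$; in particular $M(s,s)=1$.
\end{definition}

The paths along $a$ form a linear space of dimension at most $TD$, on which $\En_a$ is a positive definite quadratic form. The last tail block is unconstrained, so $U(a)>0$. The weight and a maximizing path can be computed by solving one eigenvalue problem for each prefix of $a$. By homogeneity, every path satisfies
\begin{equation}\label{eq:op}
\|\pend y\|^2\le U(a)^2\,\En_a(y).
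\end{equation}

\begin{proposition}[Submultiplicativity]\label{prop:sub}
If $a$ is a string on $(s,t]$ and $b$ is a string on $(t,n]$, then $U(ab)\le U(a)U(b)$.
\end{proposition}
\begin{proof}
The claim is trivial if $a$ or $b$ is empty. Otherwise we use induction on the length of $b$. Split a path $y$ along $ab$ into a path $y'$ along $a$ and a path $y''$ along $b$, so that $\pend y'=\pstart y''$. Applying \eqref{eq:op} to $y'$ and the induction hypothesis to the proper prefixes of $b$ gives
\begin{align*}
\En_{ab}(y)&=\En_a(y')+\kappa^2\sum_{j=t}^{n-1}\frac{|y_j|_j^2}{U(ab_{\le j})^2}\\
&\ge\frac{1}{U(a)^2}\Big(\|\pstart y''\|^2+\kappa^2\sum_{j=t}^{n-1}\frac{|y_j|_j^2}{U(b_{\le j})^2}\Big)
=\frac{\En_b(y'')}{U(a)^2}\ge\frac{\|\pend y\|^2}{U(a)^2U(b)^2}.\qedhere
\end{align*}
\end{proof}

We can now define the hypothesis. For $h\in H_n$ with $n\ge1$, let $\hat y$ be the path along $h$ of least energy subject to $\pstart\hat y=1$. Let $\hat p(h)$ be the positive part of the first coordinate of $\pend\hat y$. Define $\hPr$ by its next-symbol probabilities
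\begin{equation}\label{eq:hyp}
\hPr[o|h]=\frac{\hat p(ho)}{\sum_{o'}\hat p(ho')},
\end{equation}
using the uniform distribution when the denominator is zero. The matrices $W_0,\dots,W_{T-1}$ are an efficient representation of $\hPr$.

\subsection{Algorithm}

The algorithm looks for a test that the present tests cannot predict with small coefficients.

\begin{definition}[Novelty]
The \emph{novelty} of a test $g$ at time $t$ is
\[
\nu(g)=\min_v\Big\{\gamma^{-1}\|\bar g-\ip{v}{\bar G_t}\|_{L^q}+\sqrt{1+\|v\|^2}\Big\}
=\gamma^{-1}\min_v N_{(G_t,g)}\big((-v,1)\big).
\]
\end{definition}

From a $\rho$-sketch $W$ of $(G_t,g)$ we can compute $\hat\nu(g)=\gamma^{-1}\min_v\|(-v,1)\|_W$, and then
\begin{equation}\label{eq:nuhat}
\hat\nu(g)\le\nu(g)\le\rho\,\hat\nu(g).
\end{equation}
Taking $v=0$ shows that $\nu(g)\le2/\gamma$. At time $0$ there is only one history, and taking $v=\bar g$ gives $\nu(g)\le\sqrt2$.

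\paragraph{Candidate tests.}
Fix a window $(s,n]$ with $s<n$. For each string $a$ on it, choose by a deterministic rule a path $y(a)$ that attains $U(a)$. For $x=(x_{s+1},\dots,x_T)\in F_s$ with $a=x_{\le n}$, put
\[
y_t(x)=y_t(a),\qquad \psi(x)=\frac{\ip{\pend y(a)}{G_n(x_{>n})}}{U(a)}.
\]
Since $y(a)$ has energy at most one and an endpoint of norm $U(a)$,
\begin{equation}\label{eq:bounds}
|\psi(x)|\le\sqrt k,\qquad \|\head y_s(x)\|^2+\kappa^2|y_s(x)|_s^2\le1,\qquad |y_t(x)|_t\le U(x_{\le t})/\kappa .
\end{equation}
The window has two kinds of candidates.
\begin{itemize}
\item \emph{Initial candidates.} Let $(\pi_j)$ be a basis of $\R^{D_s}$ that is orthonormal for the form $\|\head y\|^2+\kappa^2|y|_s^2$. Expand $y_s(x)=\sum_j\lambda_j(x)\pi_j$, and define
\[
g_j(x)=\lambda_j(x)\psi(x)/\sqrt k,\qquad x\in F_s .
\]
There are at most $D$ indices $j$.
\item \emph{Interior candidates.} Let $s<t<n$, let $c$ be a string on $(s,t-1]$, and let $o\in\obs$. Call a pair $(y,y')\in\R^{D_{t-1}}\times\R^{D_t}$ \emph{matched} if $\tail_oy=\head y'$. Let $(\pi_{o,j})$ be a basis of the matched pairs that is orthonormal for $|y|_{t-1}^2+|y'|_t^2$. For $f\in F_t$ expand $(y_{t-1}(cof),y_t(cof))=\sum_j\lambda_{c,o,j}(f)\pi_{o,j}$. With $V(c,o)=U(c)+U(co)$, define
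\[
g_{c,o,j}(f)=\frac{\kappa\,\lambda_{c,o,j}(f)\,\psi(cof)}{\sqrt k\,V(c,o)}.
\]
There are at most $2D$ indices $j$.
\end{itemize}
By \eqref{eq:bounds} these functions take values in $[-1,1]$. They are therefore tests, at times $s$ and $t$ respectively.

There are exponentially many strings $c$, so we search among them with a branching process of the ``go with the winners'' type \cite{AV94}. The proof of the next lemma is in Appendix~\ref{app:fork}.

\begin{lemma}[Sampling strings by weight]\label{lem:sample}
There is a randomized procedure $\mathrm{Sample}(s,m)$ that uses no data and outputs at most $\poly(T,C,1/\gamma)\log(2/\delta')$ strings on $(s,m]$, in time $\poly(T,D,C,1/\gamma)\log(2/\delta')$. Suppose that $m<T$ and that every window contained in $(s,m]$ has mass at most $C$. Then for any fixed set $\Bad$ of strings on $(s,m]$ with $U(\Bad)>\gamma$, the output meets $\Bad$ with probability at least $1-\delta'$.
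\end{lemma}

A \emph{batch} at time $t$ is the data needed to compute one sketch with failure probability $\delta'$. In both access models a batch is collected without reference to the tests. All batches can therefore be collected before the algorithm starts.

\begin{algorithm}[ht]
\caption{Learning from sketches.}\label{alg:main}
Set $G_t=(1)$ for $t=0,\dots,T$.\\
\For{\textup{round} $1,2,\dots$}{
For each $t<T$, compute a $\rho$-sketch $W_t$ of $Z_t$ from a fresh batch.\\
For each window $(s,n]$ with $s<n$, list its initial candidates. For each $s<t<n$, run $\mathrm{Sample}(s,t-1)$ and list $g_{c,o,j}$ for every returned $c$ and all $o,j$.\\
Discard the candidates at time $0$. Compute $\hat\nu(g)$ for the others, using one further fresh batch for each time.\\
If no candidate has $\hat\nu(g)>D$, \textbf{return} the distribution \eqref{eq:hyp}.\\
Otherwise append one such candidate to the vector $G_t$ of its time. If it is the $k$th test appended to $G_t$, \textbf{return} \textsc{fail}.
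}
\end{algorithm}

\subsection{Analysis}

In the first three lemmas we assume that all sketches are correct. We begin by showing that bounded mass is enough for accuracy.

\begin{lemma}[Error propagation]\label{lem:error}
If every window has mass at most $C$, then $\TV(\Pr,\hPr)\le\kappa T^2CD\rho$.
\end{lemma}
\begin{proof}
Let $e_i$ denote the standard basis vectors. The $L^1$ norm is at most the $L^q$ norm, so the sketch property gives
\begin{equation}\label{eq:cover}
\EE_h|\bar Z_t(h)|_t\le\sum_i\EE_h\big|\ip{W_t^{-1/2}e_i}{\bar Z_t(h)}\big|\le\sum_iN_{Z_t}(W_t^{-1/2}e_i)\le D\rho .
\end{equation}
Fix $h\in H_n$ with $n\ge1$. For $t<n$ put
\[
y_t^*=\sum_{f\in F_t}\Pr[h_{\le t}f]\,Z_t(f).
\]
This equals $\Pr[h_{\le t}]\bar Z_t(h_{\le t})$, and is zero if the prefix has probability zero. By the definition of $Z_t$, the sequence $y^*$ is a path along $h$. Its start is $1$, and the first coordinate of its end is $\Pr[h]$.

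The path $\hat y$ has least energy in an affine space that contains $y^*$, and $\En_h(\hat y)\ge1$. By Pythagoras,
\[
\En_h(y^*-\hat y)=\En_h(y^*)-\En_h(\hat y)\le\kappa^2\sum_{t<n}\frac{|y_t^*|_t^2}{U(h_{\le t})^2}.
\]
Taking a positive part cannot increase the distance to $\Pr[h]$. So \eqref{eq:op} and Proposition~\ref{prop:sub} give
\[
|\Pr[h]-\hat p(h)|\le\kappa\sum_{t<n}\frac{U(h)}{U(h_{\le t})}|y_t^*|_t\le\kappa\sum_{t<n}U(h_{>t})\,|y_t^*|_t .
\]
The vector $y_t^*$ depends only on $h_{\le t}$, so the sum of each term over $h$ factors. Using \eqref{eq:cover},
\[
\sum_{h\in H_n}|\Pr[h]-\hat p(h)|\le\kappa\sum_{t<n}M(t,n)\,\EE|\bar Z_t|_t\le\kappa TCD\rho .
\]
By Proposition~\ref{prop:normalize}, the TV distance is at most the sum of these errors over $n=1,\dots,T$.
\end{proof}

The next lemma is the central step. It turns excess mass into a novel test.

\begin{lemma}[Finding a novel test]\label{lem:witness}
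Let $(s,n]$ be a shortest window with $M(s,n)>C$. For $s<t<n$, let $\Bad_t$ be the set of strings $c$ on $(s,t-1]$ for which some interior candidate $g_{c,o,j}$ of this window has novelty greater than $\rho D$. Then either an initial candidate of the window has novelty greater than $\rho D$, or $U(\Bad_t)>\gamma$ for some $t$.
\end{lemma}
\begin{proof}
Assume that neither alternative holds. We will show that $M(s,n)\le C$.

\emph{Step 1: Realizing vectors by signed mixtures.}
For a function $w$ on $H_t$, define $u_w\in\R^{F_t}$ by $u_w(f)=\sum_hw(h)\Pr[hf]$. Then $g[u_w]=\EE[w\bar g]$ for every test $g$ at time $t$. Write $\bar g=(\bar g-\ip v{\bar G_t})+\ip v{\bar G_t}$, where $v$ attains $\nu(g)$. The inequalities of H\"older and Cauchy--Schwarz give
\begin{equation}\label{eq:holder}
|g[u_w]|\le\nu(g)\cdot\max\big\{\gamma\|w\|_{L^{q^*}},\ \|G_t[u_w]\|\big\}.
\end{equation}

The norm $N_{Z_t}$ is the support function of the compact convex set
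\[
\big\{Z_t[u_w]+e:\ \|w\|_{L^{q^*}}\le1,\ \|e\|\le\gamma\big\}.
\]
If $|y|_t\le1$, then $\ip vy\le\|v\|_{W_t}\le N_{Z_t}(v)$ for all $v$, so $y$ lies in this set. Choose a function $w$ for each member of a basis orthonormal for $|\cdot|_t$, and extend linearly. We obtain linear maps $y\mapsto w_{t,y}$ and $R_ty=u_{w_{t,y}}$ such that
\begin{equation}\label{eq:realize}
\|w_{t,y}\|_{L^{q^*}}\le\sqrt D\,|y|_t,\qquad \|y-Z_t[R_ty]\|\le\gamma\sqrt D\,|y|_t .
\end{equation}
These maps are used only in this proof. We will telescope the quantities
\[
X_t=\sum_{x\in F_s}\psi(x)\cdot\big(R_t\,y_t(x)\big)(x_{>t}),\qquad s\le t\le n-1 .
\]

\emph{Step 2: The last term is nearly the mass.}
Write $x=af$ with $a$ on $(s,n]$ and $f\in F_n$. Summing over $f$ first gives
\[
X_{n-1}=\sum_a\Big\langle\frac{\pend y(a)}{U(a)},\ \tail_{a_n}Z_{n-1}\big[R_{n-1}y_{n-1}(a)\big]\Big\rangle .
\]
The first vector has norm one. By \eqref{eq:realize} and \eqref{eq:bounds}, the second is within $\gamma\sqrt D\,U(a_{\le n-1})/\kappa$ of $\pend y(a)$. The window $(s,n-1]$ is shorter than $(s,n]$, so it has mass at most $C$, and
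\begin{equation}\label{eq:last}
X_{n-1}\ge M(s,n)-\frac\gamma\kappa\sqrt D\cdot O\cdot M(s,n-1)\ge M(s,n)-\frac\gamma\kappa D^2C .
\end{equation}

\emph{Step 3: The first term is small.}
By linearity, $X_s=\sqrt k\sum_jg_j[R_s\pi_j]$. We have $\|\head\pi_j\|\le1$, $|\pi_j|_s\le1/\kappa$ and $\gamma\sqrt D/\kappa\le1$. So \eqref{eq:realize} gives $\gamma\|w_{s,\pi_j}\|_{L^{q^*}}\le1$ and $\|G_s[R_s\pi_j]\|\le2$. Each $g_j$ has novelty at most $\rho D$, and \eqref{eq:holder} yields
\begin{equation}\label{eq:first}
X_s\le\sqrt k\cdot D\cdot2\rho D\le C/2 .
\end{equation}

\emph{Step 4: The increments are small.}
Fix $s<t<n$. For a basis pair $\pi_{o,j}=(y,y')$ define $\xi_{o,j}\in\R^{F_t}$ by
\[
\xi_{o,j}(f)=(R_ty')(f)-(R_{t-1}y)(of).
\]
Then $\xi_{o,j}=u_w$ for $w(h)=w_{t,y'}(h)-\mathbf 1\{h_t=o\}\,w_{t-1,y}(h_{\le t-1})$. Since $|y|_{t-1}+|y'|_t\le\sqrt2$, we have $\|w\|_{L^{q^*}}\le\sqrt{2D}$. Moreover,
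\[
G_t[\xi_{o,j}]=\head Z_t[R_ty']-\tail_oZ_{t-1}[R_{t-1}y].
\]
The pair is matched, so $\head y'-\tail_oy=0$, and \eqref{eq:realize} gives $\|G_t[\xi_{o,j}]\|\le\gamma\sqrt{2D}$. By \eqref{eq:holder}, every test $g$ at time $t$ satisfies $|g[\xi_{o,j}]|\le\gamma\sqrt{2D}\,\nu(g)$.

Now write $x=cof$ and expand $(y_{t-1}(x),y_t(x))$ in the basis $(\pi_{o,j})$. Since $2D\sqrt{2Dk}\le3D^2$,
\[
X_t-X_{t-1}=\sum_{c,o}\frac{\sqrt k\,V(c,o)}{\kappa}\sum_jg_{c,o,j}[\xi_{o,j}]
\le\frac{3\gamma D^2}{\kappa}\sum_{c,o}V(c,o)\max_j\nu(g_{c,o,j}).
\]
The windows $(s,t-1]$, $(s,t]$ and $(t-1,t]$ are shorter than $(s,n]$, so their masses are at most $C$. Hence
\[
\sum_{c,o}V(c,o)\le(O+1)C\le DC,\qquad \sum_oV(c,o)\le(O+C)\,U(c)\le2C\,U(c),
\]
where the second bound uses Proposition~\ref{prop:sub}. The strings $c\notin\Bad_t$ contribute at most $\rho D^2C$ to $\sum_{c,o}V(c,o)\max_j\nu(g_{c,o,j})$. Novelty never exceeds $2/\gamma$, so the strings in $\Bad_t$ contribute at most $2C\,U(\Bad_t)\cdot2/\gamma\le4C\le\rho D^2C$. Therefore
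\begin{equation}\label{eq:middle}
X_t-X_{t-1}\le6\,\frac\gamma\kappa\,\rho D^4C .
\end{equation}

There are at most $T-1$ increments. Combining \eqref{eq:last}, \eqref{eq:first} and \eqref{eq:middle} with the value of $\kappa$ gives
\[
M(s,n)\le\frac C2+6T\,\frac\gamma\kappa\,\rho D^4C=C,
\]
a contradiction.
\end{proof}

The rank of the target is used only in the following lemma.

\begin{lemma}[Few tests are appended]\label{lem:progress}
If $\eta_r\le(\gamma/k)^q$, then Algorithm~\ref{alg:main} does not return \textsc{fail}.
\end{lemma}
\begin{proof}
Suppose that $g_1,\dots,g_k$ are appended to $G_t$, in this order. By \eqref{eq:nuhat}, each had novelty greater than $D$ when it was appended.

Let $B$ attain the minimum at time $t$ in the definition of $\eta_r$. For $\Pr[h]>0$ put $b_h=B[\cdot,h]/\Pr[h]$ and $e(h)=\|\Pr[\cdot|h]-b_h\|_1$. Then $\EE e\le\eta_r$. Also $e\le1$, since otherwise replacing a column of $B$ by zero would improve it. Thus $\|e\|_{L^q}\le\eta_r^{1/q}\le\gamma/k$. The functions $\phi_i(h)=g_i[b_h]$ span a space of dimension at most $r$, and satisfy $\|\phi_i-\bar g_i\|_{L^q}\le\gamma/k$ and $\|\phi_i\|_{L^q}\le2$.

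The $2^k$ subset sums of the $\phi_i$ lie in a ball of radius $2k$ in this space. Since $2^k>(1+4k/\gamma)^r$, Proposition~\ref{prop:normed}(a) gives two distinct subsets whose sums are within distance $\gamma$. Their difference is a nonzero vector $\sigma\in\{-1,0,1\}^k$ with $\|\sum_i\sigma_i\phi_i\|_{L^q}\le\gamma$, and so $\|\sum_i\sigma_i\bar g_i\|_{L^q}\le2\gamma$. Let $j$ be the last index with $\sigma_j\ne0$. Using the coefficients $-\sigma_i\sigma_j$ for $i<j$, we see that $g_j$ had novelty at most $2+\sqrt k\le3k\le D$ when it was appended. This is a contradiction.
\end{proof}

\begin{proposition}[Guarantee from sketches]\label{prop:main}
Suppose that a $\rho$-sketch of any fixed vector of at most $D$ tests can be computed efficiently from one batch, with failure probability $\delta'$. For a suitable $\delta'=\delta^2/\poly(T,D,\rho,1/\gamma)$, Algorithm~\ref{alg:main} uses at most $2Tk$ batches at each time, and runs in time polynomial in $T$, $D$, $\rho$, $1/\gamma$, $\log(1/\delta)$ and the batch size. With probability at least $1-\delta$, both of the following hold.
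\begin{enumerate}
\item[(a)] If it returns a distribution, then $\TV(\Pr,\hPr)\le48\,T^3\rho^3D^8\gamma$.
\item[(b)] If $\eta_r\le(\gamma/k)^q$, then it returns a distribution.
\end{enumerate}
\end{proposition}
\begin{proof}
Each round either returns or appends a test, so there are at most $Tk$ rounds. The total number of sketches and calls to Sample is at most $Q\log(2/\delta')$, for some $Q=\poly(T,D,\rho,1/\gamma)$. Take $\delta'=(\delta/2Q)^2$, so that $Q\delta'\log(2/\delta')\le\delta$.

Each batch is independent of the tests to which it is applied. The sets $\Bad_t$ of Lemma~\ref{lem:witness} are determined before Sample is called. By a union bound, with probability at least $1-\delta$ all sketches are correct and, in every round in which some window has mass greater than $C$, a candidate of novelty greater than $\rho D$ is listed. Such a candidate is not at time $0$, and it has $\hat\nu>D$ by \eqref{eq:nuhat}. So a distribution is returned only when all masses are at most $C$. Now (a) follows from Lemma~\ref{lem:error} and \eqref{eq:params}, and (b) is Lemma~\ref{lem:progress}.

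It remains to check that the tests can be evaluated efficiently, since they are defined in terms of other tests. We store each test with its window, its indices, and the sketches and list lengths of its round. Evaluating a test at time $t$ on $f$ takes linear algebra in dimension at most $TD$, together with the values of stored tests at one later time $n>t$ on the suffix $f_{>n}$. So we evaluate all stored tests on the corresponding suffixes of $f$, from the shortest suffix to the longest. Each of the at most $Tk$ stored tests is evaluated once.
\end{proof}

Finally we construct sketches from forks.

\begin{lemma}[Sketching from forks]\label{lem:forksketch}
Let $q=2$ and $\alpha\le\gamma^2/(12D)$. A $3$-sketch of a fixed vector $Z$ of at most $D$ tests can be computed efficiently, with probability at least $1-\delta'$, from $\lesssim D^2\gamma^{-4}\log(D/\delta')$ forks that are $\alpha$-contaminated.
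\end{lemma}
\begin{proof}
Let $S=\EE[\bar Z\bar Z^\top]$, so that $N_Z(v)=\|v\|_S+\gamma\|v\|$. For a true fork, conditional independence gives $\EE[Z(f)Z(f')^\top]=S$. Let $\widehat S$ be the symmetrized empirical average of $Z(f)Z(f')^\top$. Contamination moves the mean of each entry by at most $2\alpha\le\gamma^2/(6D)$. By Hoeffding's inequality, with probability at least $1-\delta'$ every entry is within $\gamma^2/(6D)$ of its mean. Then $\widehat S-S$ has operator norm at most $\gamma^2/3$, and $W=\widehat S+\frac23\gamma^2I$ satisfies
\[
S+\tfrac13\gamma^2I\preceq W\preceq S+\gamma^2I .
\]
Hence $\|v\|_W\le N_Z(v)\le(1+\sqrt3)\|v\|_W$. (If $W$ is not positive definite, the routine outputs $I$.)
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fork}]
Take $q=2$ and $\rho=3$. Let $\gamma\le1/2$ be the largest power of two for which $48T^3\rho^3D^8\gamma\le\eps$. Since $D\lesssim Or\log(2r/\gamma)$, the quantities $\eps/\gamma$, $k$ and $D$ are bounded by a polynomial in $r,T,O,\log(2/\eps)$. For a large enough polynomial $\Lambda$, the hypotheses therefore give $\eta_r\le(\gamma/k)^2$ and $\alpha\le\gamma^2/(12D)$. Apply Proposition~\ref{prop:main} and Lemma~\ref{lem:forksketch}. The number of forks is $\lesssim T^2kD^2\gamma^{-4}\log(D/\delta')$, which is at most $\Lambda\eps^{-4}\log(2/\delta)$.
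\end{proof}

\section{Learning with conditional samples (Theorem 2)}\label{sec:cond}

We now take $q=1$, which makes the condition in Proposition~\ref{prop:main}(b) linear in $\gamma$. It remains to compute sketches of the $L^1$ norm from about $\gamma^{-2}$ queries.

\subsection{Algorithm}

We divide the queries among geometrically spaced scales, in the spirit of multilevel Monte Carlo \cite{Gil08}. For a large absolute constant $c_0$, set
\[
J=\lceil\log_2(\sqrt D/\gamma)\rceil,\quad A=\lceil c_0DJ\rceil,\quad n_j=A2^j,\quad m_j=\Big\lceil\frac{120DJ}{\gamma^2n_j}\Big\rceil,\quad \rho_0=128ADJ^2 .
\]
Call two positive definite matrices \emph{comparable} if their norms agree within a factor $\rho_0$ on every vector. This can be checked by an eigenvalue computation. The last line of Algorithm~\ref{alg:sketch} is the usual median device for raising confidence \cite{NY83}.

\begin{algorithm}[ht]
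\caption{Sketching a vector $Z$ of tests at time $t$ from conditional samples.}\label{alg:sketch}
\For{\textup{each of} $\lceil c_0\log(2/\delta')\rceil$ \textup{independent trials}}{
For $j=1,\dots,J$ and $i=1,\dots,n_j$, draw a random history $h_{j,i}\in H_t$.\\
Draw $m_j$ continuations of each $h_{j,i}$, and let $\hat z_{j,i}$ be the average of $Z$ over them.\\
Form $W=(32DJ)^{-2}\big(\gamma^2I+\sum_{j,i}n_j^{-2}\,\hat z_{j,i}\hat z_{j,i}^\top\big)$.
}
Find a trial matrix $W$ comparable to more than half of the trial matrices, and \textbf{return} $W/\rho_0^2$. If there is none, \textbf{return} $I$.
\end{algorithm}

\subsection{Analysis}

\begin{lemma}[Sketching from conditional samples]\label{lem:condsketch}
Let $q=1$ and let $Z$ be a fixed vector of at most $D$ tests. With probability at least $1-\delta'$, Algorithm~\ref{alg:sketch} returns a $\rho_0^3$-sketch of $Z$. It makes $\lesssim D^2J^2\gamma^{-2}\log(2/\delta')$ queries, and these do not depend on $Z$.
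\end{lemma}
\begin{proof}
One trial makes $\sum_jn_j(1+m_j)\le4A2^J+120DJ^2/\gamma^2$ queries, which gives the stated count. We first show that one trial produces a $\rho_0$-sketch with probability at least $9/10$. Write $N=N_Z$. Let $\widehat Y$ be the matrix with rows $\hat z_{j,i}^\top/n_j$, and let $Y$ be the matrix with rows $\bar Z(h_{j,i})^\top/n_j$. We use three events, each of which fails with probability at most $1/30$.

\emph{The noise is small.} We have $\EE\|\widehat Y-Y\|_F^2\le\sum_jD/(n_jm_j)\le\gamma^2/120$. By Markov's inequality we may assume that
\begin{equation}\label{eq:noise}
\|(\widehat Y-Y)v\|\le\gamma\|v\|/2\qquad\text{for all }v.
\end{equation}

\emph{No direction is greatly overestimated.} Let $(v_l)$ be an Auerbach basis for $N$, as in Proposition~\ref{prop:normed}(b). Then $\|Yv\|\le N(v)\sum_l\|Yv_l\|_1$ for all $v$. Also $\EE\|Yv_l\|_1=J\|\ip{v_l}{\bar Z}\|_{L^1}\le J$. By Markov's inequality we may assume that
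\begin{equation}\label{eq:upper}
\|Yv\|\le30DJ\,N(v)\qquad\text{for all }v.
\end{equation}

\emph{No direction is greatly underestimated.} Apply Proposition~\ref{prop:net} to $\bar Z(h)$ at each scale $j$, with $p=2^{-j}$ and failure probability $1/(30J)$. If $c_0$ is large enough, we may assume the following for all $j$, $v$ and $\tau$: if $|\ip v{\bar Z(h)}|>\tau$ has probability at least $2^{-j}$, then it holds for some $h_{j,i}$. Fix $v$ and put $\tau_j=n_j\|Yv\|$. No history $h_{j,i}$ has $|\ip v{\bar Z(h_{j,i})}|>\tau_j$, so a random history exceeds $\tau_j$ with probability less than $2^{-j}$. Since $|\ip v{\bar Z}|\le\sqrt D\|v\|$ always,
\[
\EE|\ip v{\bar Z}|\le\tau_1+\sum_{j=1}^{J-1}2^{-j}\tau_{j+1}+2^{-J}\sqrt D\|v\|\le2AJ\|Yv\|+\gamma\|v\| .
\]
Consequently
\begin{equation}\label{eq:lower}
N(v)\le2AJ\big(\|Yv\|+\gamma\|v\|\big)\qquad\text{for all }v.
\end{equation}

Put $W'=\gamma^2I+\widehat Y^\top\widehat Y$. By \eqref{eq:noise} and \eqref{eq:upper},
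\[
\|v\|_{W'}\le\|Yv\|+\tfrac32\gamma\|v\|\le32DJ\,N(v).
\]
By \eqref{eq:lower}, \eqref{eq:noise} and Cauchy--Schwarz,
\[
N(v)\le2AJ\big(\|\widehat Yv\|+\tfrac32\gamma\|v\|\big)\le4AJ\|v\|_{W'} .
\]
Thus $W=W'/(32DJ)^2$ is a $\rho_0$-sketch.

By Hoeffding's inequality, with probability at least $1-\delta'$ more than half of the trials give $\rho_0$-sketches. Any two of these are comparable, so the last line finds a matrix $W$. That matrix is comparable to at least one $\rho_0$-sketch. Hence $\rho_0^{-1}\|v\|_W\le N(v)\le\rho_0^2\|v\|_W$, and $W/\rho_0^2$ is a $\rho_0^3$-sketch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Take $q=1$ and $\rho=\rho_0^3$. For an accuracy $\eps'\in[\eps,1)$, let $\gamma\le1/2$ be the largest power of two with $48T^3\rho^3D^8\gamma\le\eps'$. Both $D$ and $\rho$ are polynomially bounded in $r,O,\log(1/\gamma)$. So there is a polynomial $\Lambda_0$ in $r,T,O,\log(2/\eps)$ such that $\gamma/k\ge\eps'/\Lambda_0$ for every such $\eps'$.

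Run Algorithm~\ref{alg:main} for each $\eps'\in\{\eps,2\eps,4\eps,\dots\}\cap(0,1)$, dividing the failure probability $\delta$ equally among the runs. Output the distribution from the smallest $\eps'$ whose run does not fail, or the uniform distribution if all runs fail. By Proposition~\ref{prop:main} and Lemma~\ref{lem:condsketch}, with probability at least $1-\delta$ every returned distribution has error at most its own $\eps'$, and no run with $\eps'\ge\Lambda_0\eta_r$ fails. If there is such a run, the output has error at most $\max\{\eps,2\Lambda_0\eta_r\}$. If there is none, then $\Lambda_0\eta_r>1/2$ and the same bound is trivial.

Each run makes $\lesssim T^2kD^2J^2\gamma^{-2}\log(2/\delta')$ queries. The total is at most $\Lambda\eps^{-2}\log(2/\delta)$ for a large enough polynomial $\Lambda\ge2\Lambda_0$. The sizes of all batches are known in advance. The first round of queries draws all the histories, by truncating unconditional samples, and the second round draws all their continuations.
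\end{proof}

\section{Discussion}\label{sec:disc}

The computational benefit of conditional sampling for HMMs is already present when a random history is continued twice. Further continuations improve the rates, and the ability to choose histories is not needed for the optimal exponent of $\eps$.

Our algorithm also certifies its own output. Proposition~\ref{prop:main}(a) makes no assumption on the target. With uncontaminated data, the algorithm can therefore be run on any distribution, and with high probability it will either fail or be accurate. Low rank is needed only to rule out failure.

There are three main limitations. First, the factor $\Lambda$ is large. Resolving Open Problem~\ref{open} seems to need a different method, since replacing a norm by an ellipsoid already loses a factor that depends on the dimension. Second, as in \cite{LM25}, the hypothesis is neither an HMM nor a product of linear operators. Third, Theorem~\ref{thm:lower}(b) shows that the quadratic requirement on contamination in Theorem~\ref{thm:fork} is necessary, but we do not know whether the quadratic requirement on $\eta_r$ is.

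\appendix

\section{Proofs for Section 3}\label{app:fork}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
One trial starts with $K=\lceil4TC/\gamma\rceil$ copies of the empty string at position $s$. For each $o$, each copy of a string $c$ that ends before position $m$ independently produces a random number of copies of $co$. This number is $U(co)/U(c)$, rounded up or down at random so as to preserve its mean. Its variance is at most its mean. The trial is abandoned if the total number of copies would exceed $4KTC$. Otherwise it outputs the strings that reach position $m$. The procedure returns the union of the outputs of $\lceil\log_2(1/\delta')\rceil$ trials. The bounds on size and time follow.

We show that one trial meets $\Bad$ with probability at least $1/2$. Consider the process without the cap. The expected number of copies of $c$ is $KU(c)$. There are at most $T$ levels, each of mass at most $C$, so the cap is exceeded with probability at most $1/4$.

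For $c$ on $(s,j]$, let $\Bad_c$ be the set of members of $\Bad$ that extend $c$, and put $\varphi(c)=U(\Bad_c)/U(c)$. Proposition~\ref{prop:sub} gives $\varphi(c)\le M(j,m)\le C$. Let $L_j$ be the sum of $\varphi$ over the copies at level $j$. Then $(L_j)$ is a martingale, $L_s=KU(\Bad)$, and $L_m$ counts the copies that lie in $\Bad$. The increment from level $j-1$ to level $j$ has variance at most
\[
\sum_{c\text{ on }(s,j]}KU(c)\varphi(c)^2\le KC\,U(\Bad).
\]
By Chebyshev's inequality, $L_m=0$ has probability at most $TC/(KU(\Bad))\le1/4$.
\end{proof}

\begin{proposition}[Normalization]\label{prop:normalize}
Let $\hat p$ be a nonnegative function on nonempty histories, and define $\hPr$ by \eqref{eq:hyp}. Then
\[
\TV(\Pr,\hPr)\le\sum_{n=1}^T\sum_{h\in H_n}|\Pr[h]-\hat p(h)| .
\]
\end{proposition}
\begin{proof}
Fix $h\in H_{n-1}$ and put $z=\sum_o\hat p(ho)$. Then $\hat p(ho)=z\,\hPr[o|h]$, including when $z=0$. Hence
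\[
\sum_o\big|\Pr[ho]-\Pr[h]\,\hPr[o|h]\big|\le\sum_o|\Pr[ho]-\hat p(ho)|+|z-\Pr[h]|\le2\sum_o|\Pr[ho]-\hat p(ho)| .
\]
Let $P_n$ generate the first $n$ symbols from $\Pr$ and the rest from the conditionals of $\hPr$. The sum of the left side over $h$ is $2\,\TV(P_n,P_{n-1})$. Since $P_0=\hPr$ and $P_T=\Pr$, the triangle inequality finishes the proof.
\end{proof}

\section{Hard examples (Theorem 3)}

\subsection{Conditional samples}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let the first $T-1$ symbols be fixed and let the last be a biased coin. This distribution has rank one, and a query reveals at most one toss. The first claim is thus the classical lower bound for estimating the bias of a coin.

For the second claim, choose a uniformly random function $\sigma:\{\pm1\}^{T-1}\to\{\pm1\}$ and let
\[
\Pr[x]=2^{-T}\big(1+\beta\,\sigma(x_{\le T-1})\,x_T\big).
\]
The $\ell_1$ distance to the uniform distribution is $\beta$, so $\eta_1\le\beta$. A query can be answered by extending its history uniformly to length $T-1$ and then reading at most one value of $\sigma$. After $2^{T-2}$ queries, at least half of the values are unread, and these remain uniform given the transcript. If $\sigma(x_{\le T-1})$ is unread, the conditional expectation of $|\Pr[x]-\hPr[x]|$ is at least $\beta2^{-T}$. So the expected TV distance is at least $\beta/4$ on average over $\sigma$, and hence for some $\sigma$.
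\end{proof}

\subsection{Parity with noise}

For $I\subseteq\{1,\dots,T-1\}$ let $\chi(x)=x_T\prod_{i\in I}x_i$, and let $P_{I,\beta}(x)=2^{-T}(1+\beta\chi(x))$. This distribution has rank at most two. The precise assumption in Theorem~\ref{thm:lower}(b) is that no polynomial time algorithm, in the learner's model of computation, recovers every $I$ with probability at least $1/4$ from independent samples of $P_{I,1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $\beta=16\eps$, and take $T$ large enough that $\beta\le1/4$. Relative to the uniform distribution, a fork of $P_{I,\beta}$ at any time $t<T$ has density
\[
p(h,f,f')=\big(1+\beta\chi(hf)\big)\big(1+\beta\chi(hf')\big).
\]
We imitate it with one ordinary sample. Flipping the last bit with a suitable probability turns a sample of $P_{I,1/2}$ into a sample $hf$ of $P_{I,2\beta}$. Draw a uniform $f'$, and swap $f$ and $f'$ with probability $1/2$. The result has density
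\[
\tilde p(h,f,f')=1+\beta\chi(hf)+\beta\chi(hf')\ge1/2 .
\]
We have $|p-\tilde p|=\beta^2$ everywhere. So the TV distance is $\beta^2/2=128\eps^2$, and the imitation is a valid contaminated source. Also $\mathrm{KL}(p\|\tilde p)\le\EE_{\mathrm{unif}}[(p-\tilde p)^2/\tilde p]\le2\beta^4$. By the chain rule and Pinsker's inequality, replacing at most $\beta^{-4}/9$ forks by imitations changes the probability of any event by at most $1/3$. This holds even if the times are chosen adaptively.

In either case of the theorem, running the learner on imitations gives $\TV(P_{I,\beta},\hPr)\le\eps$ with probability at least $1/3$. Suppose this happens, and let $\hat\chi(x)$ be the sign of $2^T\hPr[x]-1$. Wherever $\hat\chi(x)\ne\chi(x)$ we have $|\hPr[x]-P_{I,\beta}(x)|\ge\beta2^{-T}$. So they disagree on at most a $2\eps/\beta=1/8$ fraction of inputs. For uniform $x$, let $x'$ be $x$ with bit $i<T$ flipped. With probability at least $3/4$ we have $\hat\chi(x)\hat\chi(x')=\chi(x)\chi(x')$, and the right side is $-1$ exactly when $i\in I$. A majority vote over $\lesssim\log T$ trials for each $i$ recovers $I$ with probability at least $9/10$. The overall success probability exceeds $1/4$, which contradicts the assumption.
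\end{proof}

\section{Helper propositions}

\begin{proposition}[Finite dimensional normed spaces]\label{prop:normed}
Let $N$ be a norm on a real vector space of dimension $d$.
\begin{enumerate}
\item[(a)] (Volume bound.) A ball of radius $R$ contains at most $(1+2R/\gamma)^d$ points whose pairwise distances exceed $\gamma$.
\item[(b)] (Auerbach's lemma.) There is a basis $v_1,\dots,v_d$ with $N(v_l)=1$ such that every $v=\sum_lc_lv_l$ satisfies $\max_l|c_l|\le N(v)$.
\end{enumerate}
\end{proposition}

The last statement is the $\eps$-net theorem \cite{HW87,BEHW89}, applied to unions of two halfspaces in $\R^d$. These have VC dimension $\lesssim d$.

\begin{proposition}[$\eps$-nets]\label{prop:net}
There is an absolute constant $c$ with the following property. Let $0<p,\delta\le1/2$, and draw at least $c\,(d\log(1/p)+\log(1/\delta))/p$ independent points from a distribution on $\R^d$. With probability at least $1-\delta$, every set of the form $\{z:|\ip vz|>\tau\}$ that has probability at least $p$ contains one of the points.
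\end{proposition}

\end{document}
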